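\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\Env}{\mathcal E}
\newcommand{\ind}{\mathbb I}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\GV}{\Gamma_{\mathrm V}}

\title{Sharp Bernstein--von Mises Theory for\\ Bayesian Smoothed Quantile Regression}
\author{Claude}
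\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Li and Pang (2025) proved a Bernstein--von Mises theorem for the posterior
built from the kernel-smoothed check loss. Their theorem has a fixed dimension $d$,
requires a bandwidth $n^{-1/2}\ll h\ll n^{-1/4}$, and gives no rate. We determine
exactly when this posterior is asymptotically Gaussian, allowing misspecification,
a nearly linear dimension and an arbitrarily small bandwidth. Their approximation is
valid in total variation if and only if $d=o(n^{1/3}+\sqrt{nh})$. Some Gaussian
approximation is valid if and only if $d=o(n^{1/3}+n^{2/3}h)$ when the kernel is
continuous, and if and only if $d=o(n^{1/3}+n^{3/5}h^{4/5})$ when it has a jump.
For both problems we find the limiting distance below, at and above the threshold.
It is $2\Phi(\sigma/2)-1$, where $\sigma^2$ is an explicit integral of the squared
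Fourier transform of the kernel. The Gaussian variational approximation
asymptotically attains the smallest distance among all Gaussian laws.
\end{abstract}

\section{Introduction}

Quantile regression (Koenker and Bassett, 1978) is usually given a Bayesian form by
exponentiating the check loss. The result can be read as an asymmetric Laplace
posterior (Yu and Moyeed, 2001) or as a quasi-posterior (Chernozhukov and Hong,
2003). Bayesian smoothed quantile regression (BSQR), introduced by Liu, Li and Pang
(2025), uses instead the convolution-smoothed loss of Fernandes, Guerre and Horta
(2021) and He, Pan, Tan and Zhou (2023). Its central guarantee is a
Bernstein--von Mises (BvM) theorem under misspecification (Liu et al., 2025,
Theorem~2). For fixed dimension, a continuous kernel, $nh^4\to0$, $nh^2\to\infty$
and a uniformly convergent sample Hessian, the posterior approaches a Gaussian law
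in total variation. The unsmoothed posterior has the same property, so a theorem of
this kind cannot say what smoothing gains or whether the kernel matters.

Other work treats smooth and non-smooth losses separately. For non-smooth losses,
Brunel (2026) obtains fixed-dimensional BvM theorems from convexity, and Zhao and
Tang (2026) use finite-sample Gaussian approximations in their analysis of
subsampling. Belloni and Chernozhukov (2009), Li and He (2021) and Tang and Yang
(2024) give sufficient conditions in growing dimension. For smooth losses,
Kasprzak, Giordano and Broderick (2022) and Katsevich (2023a) obtain errors of order
$d/\sqrt n$, up to model-dependent factors. Katsevich (2023b) identifies the leading
term of the Laplace approximation error when that error is small, and Katsevich and
Rigollet (2024) do the same for Gaussian variational inference. These bounds involve
third or fourth derivatives of the loss, which in BSQR diverge as $h\to0$ or do not
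exist. To our knowledge, no earlier result gives a necessary and sufficient
condition in $(n,d,h)$, the limiting error at the threshold, or a lower bound for
this posterior that applies to every Gaussian law.

Our contributions concern three questions. The first is when the theorem of Liu et
al.\ is true. We show that its error is $O_P(d/\sqrt{nh+\sqrt{nd}})$ and, when
$d\to\infty$, we compute the error up to a factor $1+o_P(1)$. This gives the
necessary and sufficient condition $d=o(n^{1/3}+\sqrt{nh})$, with no logarithmic
factors. The bandwidth window, the continuity of the kernel and the assumption on
the sample Hessian are not needed.

The second question is when the posterior is close to any Gaussian law. We compute
the limit of its distance to the whole Gaussian family and show that the variational
Gaussian attains it. When $h\gg n^{-1/3}$, the posterior stays Gaussian well after
the classical statement has failed.

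The third question is how the kernel matters. It changes only the constant in the
first problem, but it changes the critical exponent in the second. In particular,
the Uniform kernel has a strictly smaller critical dimension than the Gaussian,
Epanechnikov and Triangular kernels when $h\gg n^{-1/3}$.

Section~\ref{sec:model} introduces the setting. Sections~\ref{sec:bvm}
and~\ref{sec:best} state the two main theorems, Section~\ref{sec:kernel} draws their
consequences for tuning, and Section~\ref{sec:discussion} concludes. Proofs are in
Appendix~A and kernel calculations are in Appendix~B.

\section{The smoothed posterior and its Gaussian approximations}\label{sec:model}

\subsection{Setting: BSQR in growing dimension}

For each $n$ we observe i.i.d.\ copies $(y_i,x_i)$, $i\le n$, of
$(y,x)\in\R\times\R^d$. The law of $(y,x)$, the dimension $d$ and the bandwidth
$h\ge0$ may depend on $n$. The quantile level $\tau\in(0,1)$, the scale $\theta>0$
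and the kernel $K$ are fixed. We write $K_h$ for the density $h^{-1}K(\cdot/h)$ and
for its law, with $K_0$ the point mass at zero. Put
\[
\rho_\tau(e)=e(\tau-\ind\{e<0\}),\qquad L=\rho_\tau*K_h,\qquad
\Psi(e)=L'(e)=\tau-1+K_h((-\infty,e]).
\]
For a prior $\pi$, the BSQR posterior is
\[
\Pi(\mathrm d\beta)\propto
\exp\Big\{-\theta\sum_{i=1}^nL(y_i-x_i^\top\beta)\Big\}\pi(\beta)\dd\beta .
\]
Two lengths govern the analysis:
\[
s=\sqrt{d/n},\qquad w=h+s .
\]
The first is the order of the posterior spread of a fitted value $x^\top\beta$.
This spread acts as further smoothing, so $w$ is the effective bandwidth.

\begin{assumption}[Basic conditions]\label{as:1}
There is a constant $A$, independent of $n$, for which the following hold.
\begin{enumerate}[label=\textup{\textbf{(A\arabic*)}}]
\item \textbf{Covariates:} $\E\exp\{(x^\top v)^2/A^2\}\le2$ for all unit vectors $v$.
\item \textbf{Residuals:} There is a pseudo-true value $\beta^*$ such that
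$e=y-x^\top\beta^*$ satisfies $\E[\Psi(e)x]=0$. Given $x$, the residual $e$ has a
density $f(\cdot\mid x)$ that is bounded by $A$ and $A$-Lipschitz. Moreover,
$\E[f(0\mid x)xx^\top]\succeq A^{-1}\Id$.
\item \textbf{Kernel:} $K$ is a bounded, symmetric, piecewise continuous density
with $\int|u|K(u)\dd u<\infty$.
\item \textbf{Prior:}
$\pi(\beta)\propto\exp\{-\frac12(\beta-\beta_\pi)^\top\Lambda(\beta-\beta_\pi)\}$,
where $0\preceq\Lambda\preceq A\,\Id$ and
$|\Lambda(\beta^*-\beta_\pi)|\le A\sqrt d$. The flat prior is the case $\Lambda=0$.
\item \textbf{Growth:} $w(\log n)^k\to0$ for every $k$.
\end{enumerate}
\end{assumption}

The conditional quantile need not be linear, and the residuals may be
heteroscedastic and have no moments. Condition (A5) holds whenever
$d\le n^{1-a}$ and $0\le h\le n^{-a}$ for some $a>0$.

Let $\hat\beta$ be any minimizer of $\sum_iL(y_i-x_i^\top\beta)$, and let
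$H=\E[(f*K_h)(0\mid x)\,xx^\top]$ be the population Hessian. We consider
\[
\Gamma_0=\mathcal N\big(\hat\beta,(n\theta H)^{-1}\big),\qquad
\GV=\operatorname*{arg\,min}_{\Gamma\text{ Gaussian}}\KL(\Gamma\,\|\,\Pi).
\]
The first is the approximation in the theorem of Liu et al.\ (2025), and the second
is the variational Gaussian. With probability tending to one, $\Pi$, $\Gamma_0$ and
$\GV$ are well defined (Appendix~A.1). We write
$\TV(\Pi,\Gamma)=\sup_B|\Pi(B)-\Gamma(B)|$.

\subsection{Technical foundation: Two roughness indices}

Let $\widehat K(\xi)=\int\ee^{\ii\xi u}K(u)\dd u$, and set
\[
p_2(\lambda)=1+\lambda-\ee^{-\lambda}-2\lambda\ee^{-\lambda/2},\qquad
p_3(\lambda)=1-\ee^{-\lambda}\big(1+\lambda+\tfrac12\lambda^2\big).
\]
With $t_x^2=x^\top(n\theta H)^{-1}x$, define for $j=2,3$
\begin{equation}\label{eq:sigma}
V_j(t)=\frac1{2\pi}\int_\R\frac{\widehat K(h\xi)^2\,p_j(t^2\xi^2)}{\xi^4}\dd\xi,
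\qquad
\sigma_j^2=n\theta^2\,\E\big[f(0\mid x)V_j(t_x)\big].
\end{equation}
For a standard normal $N$, the quantity $V_2(t)$ is the variance left in $L(e-tN)$
after removing its tangent at $N=0$, integrated over $e$. The quantity $V_3(t)$ is
the same with the best quadratic in $N$ removed. Finally, let
\[
\mathsf D(\sigma)=2\Phi(\sigma/2)-1=\TV\big(\mathcal N(0,1),\mathcal N(\sigma,1)\big),
\]
where $\Phi$ and $\phi$ denote the standard normal distribution function and density.

\section{Limiting distribution under misspecification}\label{sec:bvm}

The first theorem gives the exact range of validity of the approximation $\Gamma_0$,
together with its error.

\begin{theorem}[Sharp Bernstein--von Mises theorem]\label{thm:1}
Let Assumption~\ref{as:1} hold, and put $\eps_2=d/\sqrt{nw}$. Then
$\sigma_2\asymp\eps_2$, and:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\TV(\Pi,\Gamma_0)=O_P(\eps_2)$.
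\item If $d\to\infty$, then $\TV(\Pi,\Gamma_0)=\mathsf D(\sigma_2)\{1+o_P(1)\}$.
\item $\TV(\Pi,\Gamma_0)\to0$ in probability if and only if
$d=o(n^{1/3}+\sqrt{nh})$.
\end{enumerate}
\end{theorem}
\noindent See Appendix~A.2 for the proof.

For fixed $d$, part (i) gives the rate $\min\{(nh)^{-1/2},n^{-1/4}\}$. Part (ii)
rests on a central limit theorem for $\log(\mathrm d\Pi/\mathrm d\Gamma_0)$ at a
draw from $\Gamma_0$. The obstacle is that the centre $\hat\beta$ depends on the
observations with small residuals, which are also the ones that make the loss rough.
We remove this dependence by resampling those observations.

\begin{remark}[Comparison of hypotheses]
Liu et al.\ (2025) impose smoothness on the error law only near zero, whereas (A2)
asks for a globally Lipschitz density. They also allow any continuous prior, whereas
(A4) is restricted to flat and Gaussian priors. The latter restriction can be relaxed
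at the cost of an additive $o_P(1)$. Suppose that $\sup\pi\le n^{Ad}\pi(\beta^*)$ and
that $\pi(\beta)/\pi(\beta^*)\to1$ uniformly on $|\beta-\beta^*|\le s\log^2n$. By
Lemma~\ref{lem:loc}, the flat-prior posterior puts mass at most $\exp(-cd\log^2n)$
outside this ball. Its expectation of $|\pi/\pi(\beta^*)-1|$ therefore tends to zero,
and so does the total variation distance between the two posteriors. For fixed $d$
and convergent $\beta^*$, this covers every bounded prior density that is continuous
and positive at the limit.
\end{remark}

\section{Optimal Gaussian approximation}\label{sec:best}

Failure of Theorem~\ref{thm:1}(iii) may only mean that $\Gamma_0$ has the wrong mean
or covariance. To decide whether the posterior has ceased to be Gaussian, we need two
more conditions.

\begin{assumption}[Conditions for the optimal approximation]\label{as:2}
\leavevmode
\begin{enumerate}[label=\textup{\textbf{(A\arabic*)}},start=6]
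\item \textbf{Kernel Regularity:} $K$ is continuously differentiable outside a finite
set, and its pointwise derivative $K'$ belongs to $L^1\cap L^2$.
\item \textbf{Covariate Length:} $n\,\PP(|x|^2<d/A)\,\ind\{d\ge n^{1/4}\}\to0$.
\end{enumerate}
\end{assumption}

All four kernels used by Liu et al.\ satisfy (A6). Condition (A7) holds, for example,
for an intercept together with independent standardized sub-Gaussian coordinates.
Let $J$ be the sum of the squared jumps of $K$, and put
\[
\eps_3^2=ns^3\Big(\frac sw\Big)^{\nu},\qquad
\nu=\begin{cases}3&\text{if }J=0,\\ 2&\text{if }J>0.\end{cases}
\]
Since $\eps_2^2=ns^3(s/w)$, we always have
$ns^6/w^3\le\eps_3^2\le\eps_2^2\le ns^3$.

\begin{theorem}[Distance to the Gaussian family]\label{thm:2}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Then $\sigma_3\asymp\eps_3$, and
\[
\inf_{\Gamma\text{ Gaussian}}\TV(\Pi,\Gamma)=\mathsf D(\sigma_3)+o_P(1),\qquad
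\TV(\Pi,\GV)=\mathsf D(\sigma_3)+o_P(1).
\]
The infimum is over all means and covariances, for the observed data. In particular,
it tends to zero in probability if and only if
\[
d=o\big(n^{1/3}+n^{2/3}h\big)\quad\text{when }J=0,\qquad
d=o\big(n^{1/3}+n^{3/5}h^{4/5}\big)\quad\text{when }J>0,
\]
and it tends to one if $d$ is of larger order than this threshold.
\end{theorem}
\noindent See Appendix~A.3 for the proof.

We start from an observation of Katsevich and Rigollet (2024): at the variational
Gaussian, the log density ratio has no Hermite components of degree one or two. The
main step is to evaluate all its other components, uniformly in the centre
(Lemma~\ref{lem:tensor}). Their sum is asymptotically normal and asymptotically
independent of every quadratic polynomial. A change of Gaussian adds a quadratic
polynomial to the log density ratio, so it cannot cancel any part of this sum.

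\section{Consequences for bandwidth and kernel selection}\label{sec:kernel}

\subsection{Bandwidth effects on the critical dimension}

Table~\ref{tab:1} lists the thresholds for $h=n^{-\alpha}$. Smoothing enlarges the
admissible dimension exactly when $h\gg n^{-1/3}$. For a continuous kernel and
$\alpha<1/6$, the posterior remains Gaussian in dimensions larger than $\sqrt n$.
The exponent $3/8$ at the undersmoothing boundary $\alpha=1/4$ also appears in He et
al.\ (2023), in a sufficient condition for the normality of linear functionals of
$\hat\beta$.

\begin{table}[ht]
\centering
\caption{Exponent of $n$ in the critical dimension when $h=n^{-\alpha}$.}\label{tab:1}
\begin{tabular}{lccc}
\toprule
Approximation & $0<\alpha\le1/3$ & $\alpha=1/4$ & $\alpha\ge1/3$ or $h=0$\\
\midrule
$\Gamma_0$, any kernel & $(1-\alpha)/2$ & $3/8$ & $1/3$\\
Best Gaussian, kernel with a jump & $(3-4\alpha)/5$ & $2/5$ & $1/3$\\
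Best Gaussian, continuous kernel & $2/3-\alpha$ & $5/12$ & $1/3$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Kernel effects on the limiting error}

Away from the crossover $h\asymp s$, the indices have closed forms.

\begin{proposition}[Explicit constants]\label{prop:1}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Suppose that $\E xx^\top=\Id$, that
$|x|^2/d\to1$ in probability, and that $f(0\mid x)=f_0$ does not depend on $x$.
If $h/s\to\infty$, then
\[
\sigma_2^2\sim\frac{\int K^2}{2f_0}\,\frac{d^2}{nh},\qquad
\sigma_3^2\sim
\begin{cases}
\dfrac{\int (K')^2}{6\theta f_0^2}\,\dfrac{d^3}{n^2h^3}&\text{if }J=0,\\[3mm]
\dfrac{J}{10\sqrt{\pi\theta f_0^3}}\,\dfrac{d^{5/2}}{n^{3/2}h^2}&\text{if }J>0.
\end{cases}
\]
If $h/s\to0$, then $\sigma_2^2$ and $\sigma_3^2$ are asymptotic to
$\{\theta d^3/(\pi f_0n)\}^{1/2}$ multiplied by $\sqrt2-\frac23$ and $\frac1{12}$,
respectively.
\end{proposition}
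\noindent The calculation is in Appendix~B.

\begin{remark}[Optimal kernels]
Suppose that $h\gg s$, and fix the second moment of $K$, which determines the leading
smoothing bias. The Epanechnikov kernel minimizes $\int K^2$ (Epanechnikov, 1969), so
it minimizes the limiting error of $\Gamma_0$. The biweight kernel minimizes
$\int(K')^2$ among continuous kernels (see M\"uller, 1984), so it minimizes the
limiting distance to the Gaussian family. Liu et al.\ (2025) expect the Uniform
kernel to have the same limiting behaviour as continuous kernels. By
Theorem~\ref{thm:1} it has the same threshold for $\Gamma_0$, but by
Theorem~\ref{thm:2} it has a smaller one for the best Gaussian.
\end{remark}

\section{Discussion}\label{sec:discussion}

The Gaussian behaviour of the BSQR posterior is described by two numbers. The index
$\sigma_2$ gives the error of the classical approximation, and $\sigma_3$ gives the
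error that no choice of mean and covariance can remove. Formula~\eqref{eq:sigma}
covers the unsmoothed loss, the smooth regime and the passage between them.

These results concern the shape of the joint posterior at a fixed scale $\theta$.
They do not assert frequentist coverage, which under misspecification needs a
covariance correction. Low-dimensional marginals may remain Gaussian beyond our
thresholds. A prior on $\theta$, a data-driven bandwidth and a bandwidth bounded away
from zero are left for future work.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Belloni, A., and Chernozhukov, V. (2009). On the computational complexity of MCMC-based estimators in large samples. \emph{Ann. Statist.} 37, 2011--2055.
\item Brascamp, H. J., and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.
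\item Brunel, V.-E. (2026). Bernstein--von Mises theorem for log-concave posteriors. arXiv:2602.10256.
\item Carbery, A., and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.
\item Challis, E., and Barber, D. (2013). Gaussian Kullback--Leibler approximate inference. \emph{J. Mach. Learn. Res.} 14, 2239--2286.
\item Chernozhukov, V., and Hong, H. (2003). An MCMC approach to classical estimation. \emph{J. Econometrics} 115, 293--346.
\item de la Pe\~na, V. H., and Gin\'e, E. (1999). \emph{Decoupling: From Dependence to Independence}. Springer.
\item Diaconis, P., and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12, 793--815.
\item Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. \emph{Theory Probab. Appl.} 14, 153--158.
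\item Fernandes, M., Guerre, E., and Horta, E. (2021). Smoothing quantile regressions. \emph{J. Bus. Econom. Statist.} 39, 338--357.
\item Gin\'e, E., and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37, 503--522.
\item He, X., Pan, X., Tan, K. M., and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. \emph{J. Econometrics} 232, 367--388.
\item Kasprzak, M. J., Giordano, R., and Broderick, T. (2022). How good is your Laplace approximation of the Bayesian posterior? arXiv:2209.14992.
\item Katsevich, A. (2023a). Improved dimension dependence in the Bernstein--von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.
\item Katsevich, A. (2023b). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262.
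\item Katsevich, A., and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. \emph{Ann. Statist.} 52. arXiv:2301.02168.
\item Koenker, R., and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
\item Li, Y., and He, X. (2021). Posterior inference for quantile regression: adaptation to sparsity. arXiv:2111.00642.
\item Liu, B., Li, K., and Pang, T. (2025). Bayesian smoothed quantile regression. arXiv:2508.01738.
\item Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration. \emph{Invent. Math.} 177, 1--43.
\item M\"uller, H.-G. (1984). Smooth optimum kernel estimators of densities, regression curves and modes. \emph{Ann. Statist.} 12, 766--774.
\item Nourdin, I., and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\item Nourdin, I., and Rosi\'nski, J. (2014). Asymptotic independence of multiple Wiener--It\^o integrals and the resulting limit laws. \emph{Ann. Probab.} 42, 497--526.
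\item Nualart, D., and Ortiz-Latorre, S. (2008). Central limit theorems for multiple stochastic integrals and Malliavin calculus. \emph{Stochastic Process. Appl.} 118, 614--628.
\item Tang, R., and Yang, Y. (2024). On the computational complexity of Metropolis-adjusted Langevin algorithms for Bayesian posterior sampling. \emph{J. Mach. Learn. Res.} 25. arXiv:2206.06491.
\item Yu, K., and Moyeed, R. A. (2001). Bayesian quantile regression. \emph{Statist. Probab. Lett.} 54, 437--447.
\item Zhao, W., and Tang, R. (2026). Subsampling approximations to Gibbs posteriors with non-smooth losses. arXiv:2611.38721.
\end{list}}

\appendix
\section*{Appendix A: Proofs}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{A.\arabic{subsection}}

The letters $c,C$ denote positive constants independent of $n$, and $\ell$ denotes a
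quantity of the form $C(\log n)^C$. All three may change from line to line. By (A5),
$\ell w^a\to0$ for every $a>0$, and $\ell d=o(ns)$. We write $\gamma$ for the standard
Gaussian law on $\R^d$, $Z$ for a draw from it, and $\|\cdot\|_p$ for the norm of
$L^p(\gamma)$. The relations $\sigma_j\asymp\eps_j$ are proved in Appendix~B.

We pass to subsequences freely. Lemmas about deterministic sequences are applied to
the data in the usual way. For each $\eta>0$, a diagonal argument gives events of
probability eventually at least $1-\eta$ on which the $O_P(1)$ terms are bounded and
countably many $o_P(1)$ terms tend to zero uniformly. The lemma is then applied to an
arbitrary sequence of samples from these events.

\subsection{Uniform estimates and posterior geometry}

By (A1)--(A3), the eigenvalues of $H$ lie in $[c,C]$ for large $n$. A linear change
of variables therefore lets us assume $\theta H=\Id$, after changing $A$. Then
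$t_x=|x|/\sqrt n$. Put $b=\beta-\beta^*$ and $e_i(b)=e_i-x_i^\top b$. The posterior
density is proportional to $\ee^{-U}$, where
\[
U(b)=\theta\sum_iL(e_i(b))+\tfrac12b^\top\Lambda b+\lambda_0^\top b,
\qquad|\lambda_0|\le C\sqrt d .
\]
When $h=0$, $\nabla U$ is the subgradient defined by $\Psi$. Set
\[
q=d\log n,\quad R=s\log^2n,\quad \B=\{b:|b|\le R\},\quad
\zeta_i=\ind\{|e_i|\le\sqrt w\},\quad \tilde b=\frac\theta n\sum_i\Psi(e_i)x_i .
\]

Let $\Delta(e,u)=\Psi(e)-\Psi(e-u)$ and $\omega(u)=\min(|u|,u^2/h)$, with
$\omega(u)=|u|$ if $h=0$. Since $\int|\Delta(e,u)|\dd e=|u|$ and
$|\Delta(e,u)|\le C\min(1,|u|/h)$, we have
\begin{equation}\label{eq:delta}
\int\Delta(e,u)^2\dd e\le C\omega(u),\qquad
\omega(\alpha s)\le2\max(\alpha,\alpha^2)\,s^2/w\quad(\alpha\ge0).
\end{equation}
The law $K_h$ gives mass at most $Ch/\sqrt w\le C\sqrt w$ to
$\{|u|\ge\sqrt w/2\}$. The same calculation therefore gives
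\begin{equation}\label{eq:far}
\int_{|e|>\sqrt w}\Delta(e-u',u)^2\dd e\le C\sqrt w\,\omega(u)
\qquad\text{if }|u|,|u'|\le\sqrt w/4 .
\end{equation}
We use \eqref{eq:far} with $u,u'$ of the form $x^\top b$, $|b|\le2R$, or $t_xN$. By
(A1) and (A5), the restriction then fails with probability smaller than every power
of $1/n$, and the contribution of that event is negligible.

Let $[u]$ denote $u$ clipped to $[-\log n,\log n]$, and define
\[
G(b)=-\theta\sum_i\big\{\zeta_i\Psi(e_i(b))x_i-\E[\zeta_i\Psi(e_i(b))x_i]\big\}.
\]

\begin{lemma}[Uniform estimates]\label{lem:unif}
With probability tending to one, the following hold for all unit vectors $v$ and all
intervals $\mathcal I$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sum_i(x_i^\top v)^2\le Cn$ and
$\sum_i(x_i^\top v)^2\ind\{|x_i^\top v|>\log n\}\le\ell d$.
\item For $b\in\R^d$ and $p\in\{0,2,4\}$,
$\sum_i\ind\{e_i(b)\in\mathcal I\}[x_i^\top v]^p\le Cn|\mathcal I|+\ell d$.
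If $b\in\B$ and $\mathcal I\subset[-c,c]$, the sum with $p=2$ is at least
$cn|\mathcal I|-\ell d$.
\item For $b,b'\in\B$, $|G(b)-G(b')|\le\ell d\,\{1+\sqrt{|b-b'|/(sw)}\}$.
\item For $b,b'\in\B$,
$|\nabla U(b)-\nabla U(b')-n(b-b')-G(b)+G(b')|\le\ell d\,w^{-1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use a standard inequality. If a class of functions $g$ with $|g|\le1$ has uniform
$L^2$ covering numbers at most $(C/\eta)^{Cd}$, then, with probability tending to one,
\begin{equation}\label{eq:vc}
\Big|\sum_i\{g(x_i,e_i)-\E g\}\Big|\le C\big(\sqrt{nq\,\E g^2}+q\big)
\quad\text{for every $g$ in the class.}
\end{equation}
It follows from the expectation bound of Gin\'e and Guillou (2001, Proposition~2.1)
and Talagrand's inequality, applied to the $O(\log n)$ subclasses
$\{\E g^2\le2^j/n\}$. Each class below is formed by a fixed number of sums and
products of bounded monotone functions of affine functions of $(x,e)$. Hence it
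satisfies the covering condition, after division by a power of $\log n$.

(a) Chernoff's bound, a $1/4$-net of the sphere and a union bound show that, with
probability tending to one,
$\sum_{i\in S}(x_i^\top v)^2\le C\{d+|S|\log(\ee n/|S|)\}$ for all nonempty $S$ and
all $v$. This gives the first claim. By \eqref{eq:vc}, the set
$\{i:|x_i^\top v|>\log n\}$ has at most $Cq$ elements, which gives the second.

(b) For $0\le g\le1$, \eqref{eq:vc} places $\sum_ig$ between $\frac12n\E g-Cq$ and
$2n\E g+Cq$. The expectation of a summand in (b) is at most $C|\mathcal I|$ because
$f\le A$. The lower bound follows from (A1), (A2) and
$f(u+x^\top b\mid x)\ge f(0\mid x)-A|u|-A|x^\top b|$.

(c) By (a), replacing $x_i^\top v$ by $[x_i^\top v]$ changes
$v^\top\{G(b)-G(b')\}$ by at most $\ell d$. By \eqref{eq:delta}, the resulting
summands have second moment at most $\ell\,|b-b'|s/w$. Now apply \eqref{eq:vc}.

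(d) Consider the process defined like $G$ with $1-\zeta_i$ in place of $\zeta_i$. By
\eqref{eq:far}, the second moments in the proof of (c) become at most
$\ell s^2/\sqrt w$, so its increments are at most $\ell dw^{-1/4}$. The expected
increment of the loss gradient in direction $v$ is
\[
n\theta\,\E\Big[x^\top v\int_{x^\top b'}^{x^\top b}(f*K_h)(u\mid x)\dd u\Big]
=n\,v^\top(b-b')+O(nR^2).
\]
Both $nR^2$ and the prior's contribution are at most $\ell d$.
\end{proof}

\begin{lemma}[Localization]\label{lem:loc}
With probability tending to one, $|\tilde b|\le s\log n$,
\begin{equation}\label{eq:lin}
\sup_{b\in\B}|\nabla U(b)-n(b-\tilde b)|\le\ell\sqrt w\,ns,
\end{equation}
and $\Pi\{|b-\tilde b|>(2+u)s\}\le\ee^{-ud/2}$ for all $u\ge0$. Moreover,
$\hat b=\hat\beta-\beta^*$ satisfies $|\nabla U(\hat b)|\le\ell d$ and
$|\hat b-\tilde b|\le\ell\sqrt w\,s$.
\end{lemma}

\begin{proof}
We have $\E|\tilde b|^2\le Cs^2$ and $\nabla U(0)=-n\tilde b+\lambda_0$. Thus
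\eqref{eq:lin} follows from Lemma~\ref{lem:unif}(c),(d) and $d\le nsw$. By
\eqref{eq:lin} and convexity, $U$ has slope at least $ns$ along every ray from
$\tilde b$ at all distances $r\ge2s$. There the logarithm of the radial density
$r^{d-1}\ee^{-U}$ has slope at most $d/(2s)-ns=-ns/2$. This gives the tail bound.

The same slope bound for the flat prior shows that $|\hat b-\tilde b|\le2s$. The loss
gradient at $\hat b$ vanishes if $h>0$. If $h=0$, it differs from the zero subgradient
only through observations with $e_i(\hat b)=0$, and these contribute at most $\ell d$
by Lemma~\ref{lem:unif}(a),(b). Apply \eqref{eq:lin} at $\hat b$ to finish.
\end{proof}

On these events $U$ grows at least linearly, and the design has full rank by
Lemma~\ref{lem:unif}(b). For positive definite $S$, the divergence
$\KL(\mathcal N(m,S^2)\|\Pi)$ equals $\E_\gamma U(m+SZ)-\log\det S$ up to a constant.
This function is coercive and convex (cf.\ Challis and Barber, 2013). It is strictly
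convex because $-\log\det$ is, and because $\E_\gamma\nabla^2U(m+SZ)\succ0$. Hence
$\GV$ exists and is unique, and $\GV=\mathcal N(m,S^2)$ whenever
\begin{equation}\label{eq:stat}
\E_\gamma\nabla U(m+SZ)=0,\qquad\E_\gamma\nabla^2U(m+SZ)=S^{-2}.
\end{equation}
Second derivatives are understood as distributions when $h=0$.

The next lemma bounds total variation through a functional inequality for the
posterior. Kasprzak et al.\ (2022) and Katsevich (2023a) use this device for smooth
models.

\begin{lemma}[Cheeger inequality]\label{lem:cheeger}
Suppose that $ns^6/w^3=O(1)$. With probability tending to one, every probability
measure $\Pi'$ for which $\log(\mathrm d\Pi'/\mathrm d\Pi)$ is locally Lipschitz
satisfies
\[
\TV(\Pi',\Pi)\le Cn^{-1/2}\,\E_{\Pi'}|\nabla\log(\mathrm d\Pi'/\mathrm d\Pi)| .
\]
\end{lemma}

\begin{proof}
We first find $\widetilde U$ with $|\widetilde U-U|\le C$ and
$\nabla^2\widetilde U\succeq cn\,\Id$ on $\B$. If $d>n^{2/5}$, the hypothesis forces
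$h\ge cdn^{-2/3}$, so $\ell d=o(nh)$. As $K\ge c$ on some interval,
Lemma~\ref{lem:unif}(b) lets us take $\widetilde U=U$.

If $d\le n^{2/5}$, put $\eta=n^{-1/2}$, so that $\ell d=o(n\eta)$. Define
$\widetilde U$ using the convolution $\widetilde L$ of $L$ with the uniform law on
$[-\eta,\eta]$. Then
\[
\widetilde L''(e)=\frac1{2\eta}\int\ind\{|e-u|\le\eta\}K_h(\mathrm du),\qquad
0\le\widetilde L-L\le\tfrac12\eta^2\widetilde L''.
\]
Lemma~\ref{lem:unif}(b) gives the Hessian bound and
$0\le\widetilde U-U\le Cn\eta^2=C$.

By Brascamp and Lieb (1976), a $1$-Lipschitz function $F$ has variance at most $C/n$
under the law proportional to $\ee^{-\widetilde U}\ind_\B$. On $\B$, the posterior is
at most $C$ times this law. With the tail bound of Lemma~\ref{lem:loc}, this yields
$\E_\Pi|F-\E_\Pi F|\le Cn^{-1/2}$.

Milman (2009, Theorem~1.5) proved that, if a log-concave law satisfies
$\E|F-\E F|\le D$ for all $1$-Lipschitz $F$, then it satisfies
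$\E|F-\E F|\le CD\,\E|\nabla F|$ for all integrable locally Lipschitz $F$, with $C$
universal. Apply this to $F=\mathrm d\Pi'/\mathrm d\Pi$.
\end{proof}

\subsection{Proofs for the limiting distribution}

For equivalent probability measures $\Pi,\Gamma$, any set $B$ and any $M>0$, the
identity $1-\TV=\int\min(\mathrm d\Pi,\mathrm d\Gamma)$ gives
\begin{equation}\label{eq:overlap}
1-\TV(\Pi,\Gamma)\le2\ee^{-M}+\Pi(B^c)
+\Gamma\big(B\cap\{|\log(\mathrm d\Pi/\mathrm d\Gamma)|\le M\}\big).
\end{equation}

\begin{lemma}[From the log ratio to total variation]\label{lem:tv}
Let $\Pi_n\propto\ee^{-W_n}\gamma$ be deterministic probability measures, with $W_n$
locally Lipschitz. Suppose that $W_n(Z)/\sigma_n$ converges in law to
$\mathcal N(0,1)$, where $\sigma_n>0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\sigma_n\to\infty$, then $\TV(\Pi_n,\gamma)\to1$.
\item Suppose that $\sigma_n\le C$, that $\|\nabla W_n\|_2\le C\sigma_n$, and that
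$\Pi_n$ satisfies the inequality of Lemma~\ref{lem:cheeger} with $C$ in place of
$Cn^{-1/2}$. Then $\TV(\Pi_n,\gamma)/\mathsf D(\sigma_n)\to1$. Moreover, if $\Pi_n^M$
is obtained by clipping $W_n$ to $[-M\sigma_n,M\sigma_n]$, then
\begin{equation}\label{eq:clip}
\lim_{M\to\infty}\limsup_n\sigma_n^{-1}\TV(\Pi_n^M,\Pi_n)=0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the probability that $W_n(Z)$ lies in an interval of length $2M$ tends to
zero, uniformly over such intervals. Use \eqref{eq:overlap} with $B=\R^d$.

In (b), $\mathrm d\Pi_n^M/\mathrm d\gamma\le\ee^{2M\sigma_n}$, so
\[
\TV(\Pi_n^M,\Pi_n)\le C\ee^{2M\sigma_n}\E_\gamma\big[|\nabla W_n|\ind\{|W_n|>M\sigma_n\}\big]
\le C\ee^{CM}\sigma_n\,\gamma(|W_n|>M\sigma_n)^{1/2}.
\]
The last factor has limit at most $\ee^{-M^2/4}$, which proves \eqref{eq:clip}. We
may assume $\sigma_n\to\sigma$. With $X_n$ equal to $W_n/\sigma_n$ clipped to $[-M,M]$,
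\[
\frac{\TV(\Pi_n^M,\gamma)}{\sigma_n}
=\frac{\E_\gamma|\ee^{-\sigma_nX_n}-\E_\gamma\ee^{-\sigma_nX_n}|}
{2\sigma_n\E_\gamma\ee^{-\sigma_nX_n}} .
\]
Let $n\to\infty$ and then $M\to\infty$. If $\sigma>0$, the limit is
$\E|\ee^{-\sigma N-\sigma^2/2}-1|/(2\sigma)=\mathsf D(\sigma)/\sigma$. If $\sigma=0$,
it is $\E|N|/2=\mathsf D'(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
In the coordinate $z=\sqrt n(b-\hat b)$, the law $\Gamma_0$ is $\gamma$ and
$\Pi\propto\ee^{-W}\gamma$. Here $W(z)$ is $U(\hat b+z/\sqrt n)-|z|^2/2$, centred
under $\gamma$. Define
\[
r(e,u)=L(e-u)-L(e)+u\Psi(e)=\int_0^u\Delta(e,u')\dd u' .
\]
Then $0\le r(e,u)\le C\omega(u)$ and $\int r(e,u)\dd e=u^2/2$.

\emph{Step 1: decoupling the centre.} Put $(x_i',e_i')=(x_i,e_i)$ if $\zeta_i=0$. If
$\zeta_i=1$, let $(x_i',e_i')$ be a fresh draw from the law of $(x,e)$ given
$|e|>\sqrt w$. In both cases $(x_i',e_i')$ has that conditional law, so the new sample
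is independent of $(\zeta_i,\zeta_ix_i,\zeta_ie_i)_{i\le n}$. Let
\[
b^\circ=\frac\theta n\sum_i\big\{\Psi(e_i')x_i'-\E[\Psi(e_i')x_i']\big\}.
\]
Since $\E[\zeta_i\mid x_i]\le C\sqrt w$, we have
$\E|b^\circ-\tilde b|^2\le C\sqrt w\,s^2$. By Lemma~\ref{lem:loc}, with probability
tending to one, $|\hat b-b^\circ|\le\ell w^{1/4}s$ and $|\hat b|,|b^\circ|\le R/2$.

For deterministic $b$, let $Y_i(z)$ be $\theta\zeta_i\,r(e_i(b),x_i^\top z/\sqrt n)$,
centred under $\gamma$. Put $W_b=\sum_i(Y_i-\E Y_i)$, the expectation being over the
data. Then $\sqrt n\,\nabla W_b(z)=G(b+z/\sqrt n)-G(b)$. For $|z|\le\sqrt nR/2$,
Lemma~\ref{lem:unif}(c),(d) and Lemma~\ref{lem:loc} give
\[
|\nabla W(z)-\nabla W_{b^\circ}(z)|\le\ell\,n^{-1/2}d\,w^{-3/8}=\ell\,w^{1/8}\eps_2 .
\]
The remaining $z$ have $\gamma$-measure at most $\exp(-c\log^4n)$, and both gradients
are at most $C(\sqrt n+|z|)$ by Lemma~\ref{lem:unif}(a). The Gaussian Poincar\'e
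inequality now gives
\begin{equation}\label{eq:dec}
\|W-W_{b^\circ}\|_2\le\|\nabla W-\nabla W_{b^\circ}\|_2=o_P(\eps_2).
\end{equation}
The process $(W_b)$ is independent of $b^\circ$. It therefore suffices to study $W_b$
for deterministic $b\in\B$, with estimates that are uniform in $b$.

\emph{Step 2: the upper bound.} For a unit vector $v$, \eqref{eq:delta} and (A1) give
\begin{equation}\label{eq:dir}
\E\{\partial_vW_b(z)\}^2\le C\,\E\big[(x^\top v)^2\omega(x^\top z/\sqrt n)\big]
\le C\Big(1+\frac{|z|^2}d\Big)\frac{\eps_2^2}d .
\end{equation}
Summing over a basis and using \eqref{eq:dec}, we obtain
$\|\nabla W\|_2=O_P(\eps_2)$. If $\eps_2\le1$, Lemma~\ref{lem:cheeger} with
$\Pi'=\Gamma_0$ proves (i). If $\eps_2>1$, (i) is trivial.

\emph{Step 3: moments.} We have
\[
n\E\|Y_1\|_2^2=n\theta^2\,\E\int_{|e|\le\sqrt w}\Var_N\{r(e-x^\top b,t_xN)\}f(e\mid x)\dd e .
\]
The variance inside is at most $t_x^2\,\E_N\Delta(e-x^\top b,t_xN)^2$. Replacing
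$f(e\mid x)$ by $f(0\mid x)$ thus costs $O(\sqrt w\,\eps_2^2)$ by \eqref{eq:delta},
and extending the integral to $\R$ costs the same by \eqref{eq:far}. By
\eqref{eq:V2}, the result is $\sigma_2^2$. Also
$\|\E Y_1\|_2^2\le\PP(\zeta_1=1)\,\E\|Y_1\|_2^2$. Hence
\begin{equation}\label{eq:mom}
\E\|W_b\|_2^2\sim\sigma_2^2,\qquad
n\E\|Y_1\|_4^4\le Cn\,\E\big[(t_xN)^2\omega(t_xN)^3\big]\le\frac{C\eps_2^4}{nw}=o(\eps_2^4).
\end{equation}

\emph{Step 4: normality of the log ratio.} Let $d\to\infty$. We use two independent
draws $Z,Z'$, as in Diaconis and Freedman (1984). Fix $\alpha,\alpha'\in\R$, and let
$\Xi(z,z')$ be the standard deviation, over the data, of
$\alpha W_b(z)+\alpha'W_b(z')$. Since $W_b$ is centred under $\gamma$,
\[
\E\,\Xi(Z,Z')^2=(\alpha^2+\alpha'^2)\,\E\|W_b\|_2^2 .
\]
By \eqref{eq:dir}, $|\nabla\Xi|^2\le C\{1+(|z|^2+|z'|^2)/d\}\eps_2^2/d$. The
Poincar\'e inequality gives $\Var\Xi(Z,Z')\le C\eps_2^2/d$, so
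$\Xi(Z,Z')^2/\sigma_2^2\to\alpha^2+\alpha'^2$ in probability. Lyapunov's theorem
applies conditionally on $(Z,Z')$, by \eqref{eq:mom}, and yields
\[
\E\exp\big[\ii\{\alpha W_b(Z)+\alpha'W_b(Z')\}/\sigma_2\big]\to\ee^{-(\alpha^2+\alpha'^2)/2}.
\]
The cases $\alpha'=0$ and $\alpha'=-\alpha$ show that
$\E_\gamma\exp(\ii\alpha W_b/\sigma_2)\to\ee^{-\alpha^2/2}$ in mean square. By
\eqref{eq:dec}, the law of $W/\sigma_2$ under $\gamma$ converges weakly to
$\mathcal N(0,1)$, in probability. Lemmas~\ref{lem:cheeger} and~\ref{lem:tv} now give
(ii).

Finally, $\eps_2\to0$ if and only if $d=o(n^{1/3}+\sqrt{nh})$. Along a subsequence on
which $\eps_2\ge c$ we have $d\to\infty$. Thus (i) and (ii) imply (iii).
\end{proof}

\subsection{Proofs for the optimal approximation}

Let $\mathrm{He}_k$ be the probabilists' Hermite polynomials. Let $I_k$ be the linear
isometry from symmetric $k$-tensors, with the Euclidean norm $\|\cdot\|$, into
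$L^2(\gamma)$ for which $I_k(a^{\otimes k})(z)=\mathrm{He}_k(a^\top z)/\sqrt{k!}$ when
$|a|=1$. If $F=\sum_kI_k(T_k)$, then $\|\nabla F\|_2^2=\sum_kk\|T_k\|^2$. Write
$\|T\|_\flat$ for the largest operator norm of $T$ viewed as a $d^j\times d^{k-j}$
matrix, over $1\le j<k$. For unit vectors with $|a_i^\top a_j|\le\mu$ for $i\ne j$,
\begin{equation}\label{eq:gram}
\Big\|\sum_i\alpha_ia_i^{\otimes k}\Big\|^2\le\sum_i\alpha_i^2+\mu^k\Big(\sum_i|\alpha_i|\Big)^2 .
\end{equation}
We also use the inequality of Carbery and Wright (2001): a nonzero polynomial $Q$ of
degree at most two satisfies
\begin{equation}\label{eq:cw}
\gamma(|Q|\le\eta\|Q\|_2)\le C\sqrt\eta ,
\end{equation}
with $C$ universal. Part (a) of the next lemma follows the arguments of Nualart and
Ortiz-Latorre (2008) and Nourdin and Rosi\'nski (2014).

\begin{lemma}[Independence from quadratics]\label{lem:chaos}
Let $F_n=\sum_{k\ge3}I_k(T_{k,n})$ be deterministic, with $\|F_n\|_2\to1$,
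$\|\nabla F_n\|_2\le C$ and $\|T_{k,n}\|_\flat\to0$ for each $k$. Let $Q_n$ be
polynomials of degree at most two.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\Var_\gamma Q_n\le C$, then
$\E_\gamma\ee^{\ii uF_n+\ii u'Q_n}-\ee^{-u^2/2}\,\E_\gamma\ee^{\ii u'Q_n}\to0$ for all
$u,u'\in\R$.
\item For any $Q_n$ and any $\eta_n\to0$, $\gamma(|F_n+Q_n|\le\eta_n)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The components of degree above $k_1$ have total squared norm at most $C/k_1$. It
suffices to treat $F=\sum_{3\le k\le k_1}I_k(T_{k,n})$ for fixed $k_1$, with
$\ee^{-u^2\|F\|_2^2/2}$ in place of $\ee^{-u^2/2}$. Put
$F^\sharp=\sum_{3\le k\le k_1}I_k(T_{k,n})/k$. Gaussian integration by parts gives
$\E_\gamma[Fg]=\E_\gamma\langle\nabla F^\sharp,\nabla g\rangle$.

For $l\le k$, the product formula (Nourdin and Peccati, 2012, Section~2.7) writes
$\langle\nabla I_k(T),\nabla I_l(T')\rangle$ as a linear combination of the images
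under $I_{k+l-2j}$ of the symmetrized contractions $T\otimes_jT'$, $1\le j\le l$. The
coefficients depend only on $k,l,j$. For $j<k$ we have
$\|T\otimes_jT'\|\le\|T\|_\flat\|T'\|$, and the term $j=k=l$ is constant. Hence, in
$L^2(\gamma)$,
\[
\langle\nabla F^\sharp,\nabla F\rangle-\|F\|_2^2\to0,\qquad
\langle\nabla F^\sharp,\nabla Q_n\rangle\to0 .
\]
Thus $\varphi(u)=\E_\gamma\ee^{\ii uF+\ii u'Q_n}$ satisfies
$\varphi'(u)=-u\|F\|_2^2\,\varphi(u)+o(1)$, locally uniformly in $u$. This proves (a).

(b) If $\Var_\gamma Q_n$ is bounded, then by (a) every subsequential limit law of
$F_n+Q_n-\E_\gamma Q_n$ is a convolution with $\mathcal N(0,1)$. Such a law has no
atoms, and the claim follows. If $\Var_\gamma Q_n\to\infty$, then $|Q_n|\to\infty$ in
measure by \eqref{eq:cw}, while $F_n$ is tight.
\end{proof}

In Lemmas~\ref{lem:env}--\ref{lem:spread} we assume (A1)--(A7) and $d\ge n^{1/4}$.
Put $a_i=x_i/|x_i|$ and $t_i=|x_i|/\sqrt n$. By (A1), (A7) and a union bound, with
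probability tending to one,
\begin{equation}\label{eq:design}
cs\le t_i\le Cs\ \text{ for all }i,\qquad
\max_{i\ne j}|a_i^\top a_j|\le\mu:=C\sqrt{\frac{\log n}d},\qquad
\sum_ix_ix_i^\top\preceq Cn\,\Id .
\end{equation}
For a function $\chi$, write $\chi_t=t^{-1}\chi(\cdot/t)$. For $k\ge2$, the
coefficient of $\mathrm{He}_k(N)/\sqrt{k!}$ in $L(e-tN)$ is
\begin{equation}\label{eq:ck}
c_k(e,t)=\frac{(-t)^k}{\sqrt{k!}}\,\big(K_h*\phi_t^{(k-2)}\big)(e).
\end{equation}
Let $\mathsf m$ be the measure $K_h/s$ if $h<s$. If $h\ge s$, let it be the total
variation measure of the distributional derivative of $K_h$. Define the envelope
\[
\Env(e)=s^2\int\ee^{-|e-u|/s}\,\mathsf m(\mathrm du).
\]

\begin{lemma}[Envelope]\label{lem:env}
For $0<t\le Cs$ we have $\sum_{k\ge3}k\,c_k(e,t)^2\le C\Env(e)^2$. Moreover,
\[
\int\Env\le\frac{Cs^3}w,\quad n\int\Env^2\le C\eps_3^2,\quad
\sup\Env^2\le\frac{C\eps_3^2}{ns},\quad
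n\int\Env(e)^2\min(1,|e|)\dd e=o(\eps_3^2).
\]
On the event of Lemma~\ref{lem:unif}, $\sum_i\Env(e_i(b))^p\le Cn\int\Env^p$ for
$p=1,2$ and all $b$.
\end{lemma}

\begin{proof}
Differentiating the Hermite series once shows that $\sum_{k\ge3}kc_k^2$ is at most
$t^2\Var\Psi(e-tN)$. For $h>0$, differentiating twice shows that it is also at most
$t^4\Var K_h(e-tN)$. Up to constants, $\Psi$ and $K_h$ are integrals of the steps
$\ind\{\cdot\ge u\}$ against their distributional derivatives. The standard deviation
of $\ind\{e-tN\ge u\}$ is at most $\ee^{-(e-u)^2/(4t^2)}\le C\ee^{-|e-u|/s}$.
Minkowski's inequality gives the first claim.

The measure $\mathsf m$ has mass at most $C/w$, which bounds $\int\Env$. If $h<s$,
Young's inequality gives $\int\Env^2\le s^3$. If $h\ge s$, apply it separately to the
absolutely continuous and atomic parts of $\mathsf m$ to get
$\int\Env^2\le C(s^6/h^3+Js^5/h^2)$. In both cases $n\int\Env^2\le C\eps_3^2$.

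Fix $\eta>0$. The same bounds show that the part of $\mathsf m$ outside
$[-\eta/2,\eta/2]$ contributes $o(\eps_3^2)$ to $n\int\Env^2$, since $h\to0$. The part
inside contributes at most $Cns^5w^{-2}\ee^{-\eta/s}=o(\eps_3^2)$ to
$n\int_{|e|>\eta}\Env^2$. Letting $\eta\to0$ gives the weighted bound.

Finally, $\log\Env$ is $(1/s)$-Lipschitz. On an interval of length $s$, the supremum
of $\Env^p$ is therefore at most $C/s$ times its integral. This gives the bound on
$\sup\Env^2$. It also gives the last claim, because each such interval contains at most
$Cns$ of the $e_i(b)$, by Lemma~\ref{lem:unif}(b).
\end{proof}

Fix $\kappa\in(0,1]$. For $k\ge3$, the component of degree $k$ of
$z\mapsto U(b+\kappa z/\sqrt n)$ is $I_k(T_k(b))$, where
\[
T_k(b)=\theta\sum_ic_k(e_i(b),\kappa t_i)\,a_i^{\otimes k}.
\]
Put $\mathsf v_k=n\theta^2\,\E[f(0\mid x)\int c_k(e,\kappa t_x)^2\dd e]$. Appendix~B
shows that
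\begin{equation}\label{eq:vk}
\sum_{k\ge3}\mathsf v_k\asymp\eps_3^2,\qquad\sum_{k\ge3}k\,\mathsf v_k\le C\eps_3^2,
\qquad\sum_{k\ge3}\mathsf v_k=\sigma_3^2\ \text{ if }\kappa=1 .
\end{equation}

\begin{lemma}[Hermite components, uniformly in the centre]\label{lem:tensor}
For fixed $k\ge3$ and $\kappa\in(0,1]$,
\[
\sup_{b\in\B}\Big\{\big|\,\|T_k(b)\|-\sqrt{\mathsf v_k}\,\big|+\|T_k(b)\|_\flat\Big\}=o_P(1+\eps_3).
\]
\end{lemma}

\begin{proof}
Condition on a design satisfying \eqref{eq:design}. Until the last paragraph, fix
$b\in\B$, and let expectations and $L^q$ norms refer to the conditional law.

\emph{The mean.} Move one derivative in \eqref{eq:ck} onto the Lipschitz density $f$.
This gives $|\E c_k(e_i(b),\kappa t_i)|\le Cs^3$. Using \eqref{eq:gram} and
$ns^6\le w^3\eps_3^2$,
\[
\|\E T_k(b)\|^2\le C(ns^6+\mu^3n^2s^6)\le Cns^6+\ell\sqrt{ns^6}=o(1+\eps_3^2).
\]

\emph{The diagonal.} Write $S=T_k(b)-\E T_k(b)=\sum_i\xi_ia_i^{\otimes k}$, where the
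$\xi_i$ are independent and centred, and put $X=\sum_i\xi_i^2$. By
Lemma~\ref{lem:env}, $\E X\le C\eps_3^2$ and
$\xi_i^2\le\bar\xi^2:=C\eps_3^2/(ns)$. Since $q/(ns)=s\log n\to0$, Bernstein's
inequality gives $\|X-\E X\|_{L^q}=o(\eps_3^2)$. Next,
\[
|f(e+x_i^\top b\mid x_i)-f(0\mid x_i)|\le A\min(1,|e|)+A|x_i^\top b|,
\qquad\sum_i|x_i^\top b|\le CnR .
\]
Lemma~\ref{lem:env} therefore gives, uniformly in $b$,
\begin{equation}\label{eq:diag}
\E X=\theta^2\sum_if(0\mid x_i)\int c_k(e,\kappa t_i)^2\dd e+o(\eps_3^2).
\end{equation}

\emph{The off-diagonal part.} We have
$\|S\|^2-X=\sum_{i\ne j}\xi_i\xi_j(a_i^\top a_j)^k$. By decoupling and
symmetrization, the $L^q$ norm of this sum is at most a universal constant times that
of $\sum_{i\ne j}\epsilon_i\epsilon_j'\xi_i\xi_j'(a_i^\top a_j)^k$. Here $(\xi_j')$ is
an independent copy of $(\xi_j)$, and $\epsilon_i,\epsilon_j'$ are independent signs.
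The $L^q$ norm of a Rademacher chaos of degree two is at most $q$ times its $L^2$
norm. (For these facts see de la Pe\~na and Gin\'e, 1999, Sections~3.1 and~3.2.) Thus
\[
\big\|\,\|S\|^2-X\big\|_{L^q}\le Cq\mu^3\|X\|_{L^q}\le\ell\,d^{-1/2}\eps_3^2=o(\eps_3^2).
\]
The restriction $k\ge3$ is essential here: $q\mu^3$ tends to zero, but $q\mu^2$ does not.

\emph{The operator norms.} Fix $1\le j<k$. By symmetrization, it suffices to bound the
operator norm of $M=\sum_ig_i\xi_i\,a_i^{\otimes j}(a_i^{\otimes(k-j)})^\top$, where
the $g_i$ are independent standard normals. Wick's formula gives
\[
\E_g\|M\|_{\rm op}^4\le\E_g\tr\{(MM^\top)^2\}
\le3\sum_{i,i'}\xi_i^2\xi_{i'}^2(a_i^\top a_{i'})^2\le3(\bar\xi^2+\mu^2X)X .
\]
By \eqref{eq:gram}, the map $g\mapsto\|M\|_{\rm op}$ is Lipschitz with squared
constant at most $\bar\xi^2+\mu^3X$. Gaussian concentration yields
\[
(\E_g\|M\|_{\rm op}^q)^{1/q}\le C\{(\bar\xi^2+\mu^2X)X\}^{1/4}+C\{q(\bar\xi^2+\mu^3X)\}^{1/2}.
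\]
Hence $\|S\|_\flat$ has $L^q$ norm $o(\eps_3)$.

\emph{Uniformity.} The ball $\B$ has an $n^{-3}$-net with at most $\ee^{Cq}$ points.
Taking a maximum over the net multiplies the $L^q$ bounds by at most $\ee^C$. By
\eqref{eq:ck}, $|\partial_ec_k|\le C$, so $T_k$ is $Cn\sqrt d$-Lipschitz and the
estimates extend to $\B$. Finally, we remove the conditioning. The sum in
\eqref{eq:diag} does not involve $b$ and has mean $\mathsf v_k$. Its terms are
i.i.d., and by \eqref{eq:scale} they are at most $C\{1+(t_i/s)^6\}\eps_3^2/n$. By
Chebyshev's inequality it equals $\mathsf v_k+o_P(\eps_3^2)$.
\end{proof}

High degrees need no cancellation. Since $\mu\le n^{-1/20}$ for large $n$,
\eqref{eq:gram}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:env} give, for
all $b$,
\begin{equation}\label{eq:high}
\sum_{k\ge20}k\|T_k(b)\|^2\le2\theta^2\sum_i\sum_{k\ge20}k\,c_k(e_i(b),\kappa t_i)^2\le C\eps_3^2 .
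\end{equation}

\begin{lemma}[Location of the variational Gaussian]\label{lem:vi}
Put $\delta=s(\log n)^3/\sqrt w$. With probability tending to one,
$\GV=\mathcal N(m,(nP)^{-1})$ in the coordinate $b$, where $m\in\B$ and
$\|P-\Id\|_{\rm op}\le\delta$.
\end{lemma}

\begin{proof}
Note that $\delta\le\ell\sqrt s\to0$. Let
$\chi(u)=\frac12|1-u^2|\phi(u)+\frac1{20}\phi(u/2)$. Then
$\int\chi\le2^{-1/2}+0.1<0.81$. For large $n$, Taylor's formula in $\eta$ gives
\begin{equation}\label{eq:chi}
|\sqrt\eta\,\phi(\sqrt\eta\,u)-\phi(u)|\le\delta\chi(u)\qquad(|\eta-1|\le\delta,\ u\in\R).
\end{equation}
For $g\in\{\phi,\chi\}$ we claim that, with probability tending to one,
\begin{equation}\label{eq:hess}
\sup_{b\in\B}\Big\|\frac\theta n\sum_i(K_h*g_{t_i})(e_i(b))\,x_ix_i^\top
-\Big(\int g\Big)\Id\Big\|_{\rm op}=o(\delta).
\end{equation}
To see this, insert the indicators $\ind\{cs\le t_i\le Cs\}$, which all equal one on
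\eqref{eq:design}. The conditional mean of the $i$th weight is
$(\int g)(f*K_h)(0\mid x_i)+O(|x_i^\top b|+t_i)$, so the bias is $O(R)$, including
the $O(n^{-1/2})$ effect of the indicators. The weights lie in $[0,C/w]$ and have
bounded conditional means. Hence a weight multiplied by $(x_i^\top v)^2$ has $p$th
moment at most $p!\,C^pw^{1-p}$. The summands are Lipschitz in $(b,v)$, with constants
polynomial in $n$. Bernstein's inequality on a net of size $\ee^{Cq}$ bounds the
fluctuation by $C\sqrt{q/(nw)}=o(\delta)$. This proves \eqref{eq:hess}.

On the compact convex set
$\{(m,P):|m-\tilde b|\le s,\ P=P^\top,\ \|P-\Id\|_{\rm op}\le\delta\}$, consider the
continuous map
\[
(m,P)\mapsto\Big(m-\frac1n\E_\gamma\nabla U(m+SZ),\ \frac1n\E_\gamma\nabla^2U(m+SZ)\Big),
\qquad S=(nP)^{-1/2}.
\]
The first component is $\tilde b+o(s)$ by \eqref{eq:lin}. Indeed, $m+SZ$ leaves $\B$
with probability at most $\exp(-c\log^4n)$, and $|\nabla U(b)|\le C(n+|b|)$. The
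second component is
\[
\frac\Lambda n+\frac\theta n\sum_i(K_h*\phi_{\tilde t_i})(e_i(m))\,x_ix_i^\top,
\qquad\tilde t_i=|Sx_i|=t_i/\sqrt{\eta_i},\quad|\eta_i-1|\le\delta .
\]
By \eqref{eq:chi} and \eqref{eq:hess}, it is within $0.81\,\delta+o(\delta)$ of $\Id$.
The set is thus mapped into itself. Brouwer's theorem gives a fixed point, and a fixed
point solves \eqref{eq:stat}.
\end{proof}

\begin{lemma}[Posterior spread]\label{lem:spread}
With probability tending to one, the covariance matrix $\Sigma$ of $\Pi$ satisfies
$\Sigma\succeq cn^{-1}\Id$.
\end{lemma}

\begin{proof}
Let $\bar b$ be the posterior mean, and let $\lambda>0$ be the smallest eigenvalue of
$\Sigma$, with unit eigenvector $v$. Lemma~\ref{lem:loc} gives $\tr\Sigma\le Cs^2$.
Let $g_i$ be the density of $e_i(b)$ under $\Pi$. Integration by parts gives
$\E_\Pi[v^\top(b-\bar b)\,\partial_vU]=1$. By the Cauchy--Schwarz inequality and a
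second integration by parts,
\begin{equation}\label{eq:cr}
\frac1\lambda\le\E_\Pi(\partial_vU)^2
=v^\top\Lambda v+\theta\int\sum_ig_i(u)(x_i^\top v)^2\,K_h(\mathrm du).
\end{equation}
Each $g_i$ is log-concave with variance $\varsigma_i^2=x_i^\top\Sigma x_i$, so it
obeys the standard bound
\[
g_i(u)\le C\varsigma_i^{-1}\exp\{-c|u-e_i(\bar b)|/\varsigma_i\}.
\]
By \eqref{eq:design}, $\varsigma_i\ge r_0:=\min(s,c\sqrt{\lambda d})$.

Fix $u$ and put $r_j=2^jr_0$. Let $S_j$ consist of the $i$ for which $j\ge0$ is the
smallest index with $|u-e_i(\bar b)|\le r_j$. For $i\in S_j$ we have
$g_i(u)\le Cr_j^{-1}\min(1,\varsigma_i/r_j)$. By Lemma~\ref{lem:unif}(a),(b),
\[
\sum_{i\in S_j}x_ix_i^\top\preceq(Cnr_j+\ell d)\,\Id .
\]
If $r_j\le s$, the set $S_j$ therefore contributes at most $Cn+\ell d/r_j$ to the sum
in \eqref{eq:cr}. If $r_j>s$, then $\ell d\le ns\le nr_j$, so
$\sum_{S_j}\varsigma_i^2\le Cnr_js^2$ and $\sum_{S_j}[x_i^\top v]^4\le Cnr_j$. The
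contribution is then at most
\[
Cr_j^{-2}(nr_js^2)^{1/2}(nr_j)^{1/2}+\ell d/r_j\le Cns/r_j .
\]
Summing over $j$ gives $1/\lambda\le Cn\{1+\log(s/r_0)\}+\ell d/r_0$. For
$y=s/r_0=\max\{1,1/(c\sqrt{n\lambda})\}$, this implies
$y^2\le C(1+\log y)+\ell sy$. Since $\ell s\to0$, we conclude that $y\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
A degenerate Gaussian is at distance one from $\Pi$, so we consider only nondegenerate
ones. After passing to a subsequence, one of the following cases holds.

\emph{Case 1: $d<n^{1/4}$.} Then $\eps_3\le\eps_2\to0$. For the function $W$ in the
proof of Theorem~\ref{thm:1}, both $\|W\|_2$ and $\TV(\Pi,\Gamma_0)$ tend to zero. So
$\ee^{-W}$ and $\ee^{-W}/\E_\gamma\ee^{-W}$ both tend to one in $\gamma$-measure. Hence
\[
\KL(\GV\|\Pi)\le\KL(\Gamma_0\|\Pi)=\log\E_\gamma\ee^{-W}\to0,
\]
and Pinsker's inequality gives the result.

\emph{Case 2: $d\ge n^{1/4}$ and $\sigma_3\to\sigma<\infty$.} Take $(m,P)$ from
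Lemma~\ref{lem:vi}, put $S=(nP)^{-1/2}$, and use the coordinate $z$ given by
$b=m+Sz$. Then $\GV=\gamma$ and $\Pi\propto\ee^{-W}\gamma$ with $W$ centred. By
\eqref{eq:stat}, $W$ has no components of degree one or two. Thus
\[
W=\sum_{k\ge3}I_k(\widetilde T_k),\qquad
\widetilde T_k=\theta\sum_ic_k(e_i(m),\tilde t_i)\,\tilde a_i^{\otimes k},\qquad
\tilde t_i=|Sx_i|,\quad\tilde a_i=Sx_i/\tilde t_i .
\]
We compare $\widetilde T_k$ with $T_k(m)$, for $\kappa=1$ and fixed $k$. We have
\[
(P^{1/2})^{\otimes k}\,\widetilde T_k
=\theta\sum_i(t_i/\tilde t_i)^k\,c_k(e_i(m),\tilde t_i)\,a_i^{\otimes k}.
\]
The heat equation gives
$t\,\partial_t(t^{-k}c_k)=\sqrt{(k+1)(k+2)}\;t^{-k}c_{k+2}$. By Lemma~\ref{lem:env},
the $i$th coefficient above differs from that of $T_k(m)$ by at most
$C\delta\,\Env(e_i(m))$. Then \eqref{eq:gram} and Lemma~\ref{lem:env} yield
\[
\big\|(P^{1/2})^{\otimes k}\widetilde T_k-T_k(m)\big\|^2
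\le C\delta^2\Big(\eps_3^2+\mu^3\frac{n^2s^6}{w^2}\Big)
\le C\delta^2\eps_3^2+\ell\,d^{-1/2}\frac{ns^6}{w^3}\to0 .
\]
Since $P\to\Id$ in operator norm and $\|T_k(m)\|$ is bounded by
Lemma~\ref{lem:tensor}, we get $\|\widetilde T_k-T_k(m)\|\to0$.

In the present case $ns^6\to0$, so $\delta\le\ell n^{-1/12}$. Hence
$|\tilde a_i^\top\tilde a_j|\le C(\mu+\delta)\le n^{-1/20}$ for $i\ne j$, and
\eqref{eq:high} holds for $\widetilde T_k$ as well. Together with
Lemma~\ref{lem:tensor} and \eqref{eq:vk}, this shows that
\[
\|\nabla W\|_2\le C\eps_3+o(1),\qquad\|W\|_2\to\sigma,\qquad
\|\widetilde T_k\|_\flat\to0\ \text{ for each }k .
\]
If $\sigma=0$, Lemma~\ref{lem:cheeger} gives $\TV(\Pi,\GV)\to0$, and we are done. If
$\sigma>0$, Lemma~\ref{lem:chaos}(a) shows that $W/\sigma_3$ is asymptotically standard
normal. Lemmas~\ref{lem:cheeger} and~\ref{lem:tv}(b) then give
$\TV(\Pi,\GV)\to\mathsf D(\sigma)$.

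It remains to show that no sequence of Gaussians $\Gamma_n$ does better. The function
$Q_n=\log(\mathrm d\Gamma_n/\mathrm d\gamma)$ is a polynomial of degree at most two.
Fix $M$, and let $g_n$ be the density of the clipped law $\Pi^M$ with respect to
$\gamma$. It is uniformly bounded, and
\[
1-\TV(\Pi^M,\Gamma_n)=\E_\gamma\min(g_n,\ee^{Q_n}).
\]
Suppose first that $\|Q_n\|_2\to\infty$. Then \eqref{eq:cw} and the bound
$\gamma(Q_n>y)\le\ee^{-y}$ imply that $\ee^{Q_n}\to0$ in measure, so the right side
tends to zero. Suppose instead that $\|Q_n\|_2$ is bounded. Along a subsequence,
$(g_n,Q_n)$ converges in law to a pair $(g,Q)$. Its components are independent by
Lemma~\ref{lem:chaos}(a), and $\E\ee^Q\le1$ by Fatou's lemma. Jensen's inequality,
applied conditionally on $g$, gives
\[
\lim_n\{1-\TV(\Pi^M,\Gamma_n)\}=\E\min(g,\ee^Q)\le\E\min(g,1)=\lim_n\{1-\TV(\Pi^M,\gamma)\}.
\]
Letting $M\to\infty$ and using \eqref{eq:clip}, we obtain
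$\liminf_n\TV(\Pi,\Gamma_n)\ge\mathsf D(\sigma)$.

\emph{Case 3: $d\ge n^{1/4}$ and $\sigma_3\to\infty$.} We work along samples for which
the conclusion of Lemma~\ref{lem:tensor} holds for every $k\ge3$ and every rational
$\kappa\in(0,1]$. Suppose, for a contradiction, that some Gaussians
$\Gamma_n=\mathcal N(m_n,\Sigma_n)$ satisfy $1-\TV(\Pi,\Gamma_n)\ge\eta>0$ along a
subsequence.

By Lemma~\ref{lem:spread} and log-concavity, $v^\top b$ has posterior density at most
$C\sqrt n$ for every unit $v$. The slab
$|v^\top(b-m_n)|\le(2v^\top\Sigma_nv/\eta)^{1/2}$ has $\Gamma_n$-probability at least
$1-\eta/2$, and hence $\Pi$-probability at least $\eta/2$. It follows that
$\Sigma_n\succeq\kappa^2n^{-1}\Id$ for some rational $\kappa\in(0,1]$ independent of $n$.

A draw from $\Gamma_n$ can therefore be written as $b'+\kappa Z/\sqrt n$, with $b'$
independent of $Z$. Apply \eqref{eq:overlap} with $B=\{|b|\le R/2\}$. We have
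$\Pi(B^c)\to0$ and $\gamma(|z|>\sqrt nR/2)\to0$. Conditioning on $b'$ gives
\begin{equation}\label{eq:last}
\eta\le2\ee^{-M}+o(1)+\sup_{b\in\B}\gamma\Big\{z:\Big|\log\frac{\mathrm d\Pi}{\mathrm d\Gamma_n}
\Big(b+\frac{\kappa z}{\sqrt n}\Big)\Big|\le M\Big\}.
\end{equation}
As a function of $z$, the logarithm equals $-\sum_{k\ge3}I_k(T_k(b))$ plus a
polynomial of degree at most two. For any sequence $b_n\in\B$, put
\[
F_n=\Big(\sum_{k\ge3}\mathsf v_k\Big)^{-1/2}\sum_{k\ge3}I_k(T_k(b_n)).
\]
By Lemma~\ref{lem:tensor}, \eqref{eq:vk} and \eqref{eq:high}, this sequence satisfies
the hypotheses of Lemma~\ref{lem:chaos}. Since $\sum_k\mathsf v_k\to\infty$, part (b)
of that lemma shows that the supremum in \eqref{eq:last} tends to zero. Thus
$\eta\le2\ee^{-M}$ for every $M$, a contradiction. The infimum in the theorem
therefore tends to one, and so does $\TV(\Pi,\GV)$.

The stated thresholds follow from
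$\eps_3^2\asymp\min(ns^3,\,ns^{3+\nu}h^{-\nu})$.
\end{proof}

\section*{Appendix B: Derivations}
\setcounter{equation}{0}\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{B.\arabic{subsection}}

\subsection{Fourier representation}

The Fourier transform of $r(\cdot,u)$ is
$\widehat K(h\xi)(1+\ii\xi u-\ee^{\ii\xi u})/\xi^2$. The complex variable
$\ee^{\ii\xi tN}-\ii\xi tN$ has variance $p_2(t^2\xi^2)$. Plancherel's identity gives
\begin{equation}\label{eq:V2}
\int\Var\{r(e,tN)\}\dd e=V_2(t).
\end{equation}
Applied to \eqref{eq:ck}, it gives
\begin{equation}\label{eq:V3}
\int c_k(e,t)^2\dd e=\frac1{2\pi}\int\frac{\widehat K(h\xi)^2}{\xi^4}\,
\ee^{-t^2\xi^2}\frac{(t^2\xi^2)^k}{k!}\dd\xi,
\qquad\sum_{k\ge3}\int c_k(e,t)^2\dd e=V_3(t).
\end{equation}

\subsection{Limiting regimes}

We have $p_2(\lambda)\asymp\min(\lambda^2,\lambda)$ and
$p_3(\lambda)\asymp\min(\lambda^3,1)$. At zero, $p_2(\lambda)\sim\lambda^2/2$ and
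$p_3(\lambda)\sim\lambda^3/6$. If $h/t\to\alpha<\infty$, dominated convergence gives
\begin{equation}\label{eq:small}
\frac{V_j(t)}{t^3}\to\frac1{2\pi}\int\widehat K(\alpha u)^2\,\frac{p_j(u^2)}{u^4}\dd u\in(0,\infty).
\end{equation}
For $\alpha=0$, substitute $\lambda=u^2$ and integrate by parts. The limit is
$(\sqrt2-\frac23)/\sqrt\pi$ for $j=2$ and $1/(12\sqrt\pi)$ for $j=3$.

If $h/t\to\infty$, then
\begin{equation}\label{eq:large}
V_2(t)\sim\frac{t^4}{2h}\int K^2,\qquad
V_3(t)\sim\frac{t^6}{6h^3}\int(K')^2\ \ (J=0),\qquad
V_3(t)\sim\frac{Jt^5}{10\sqrt\pi\,h^2}\ \ (J>0),
\end{equation}
where the last two statements assume (A6). The first two follow by substituting
$u=h\xi$ and using dominated convergence and Plancherel's identity. For the third, let
$\psi$ be the Fourier transform of the distributional derivative of $K$, so that
$|\psi(\xi)|=|\xi\widehat K(\xi)|$. Then
\[
V_3(t)=\frac{t^5}{2\pi h^2}\int|\psi(hu/t)|^2\,\frac{p_3(u^2)}{u^6}\dd u .
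\]
The function $\psi$ is the sum of a bounded function vanishing at infinity and a
trigonometric polynomial whose coefficients are the jumps of $K$. By the
Riemann--Lebesgue lemma, the integral tends to
$J\int p_3(u^2)u^{-6}\dd u=J\sqrt\pi/5$.

\subsection{Orders and constants}

Taking $t=s$ in \eqref{eq:small} and \eqref{eq:large}, along subsequences, shows that
$nV_j(s)\asymp\eps_j^2$. The orders of $p_2$ and $p_3$ also imply
\begin{equation}\label{eq:scale}
c\min\{1,(t/s)^6\}\,V_j(s)\le V_j(t)\le C\max\{1,(t/s)^6\}\,V_j(s).
\end{equation}
By (A1), all moments of $t_x/s$ are bounded. By (A2),
$\E[f(0\mid x)(t_x/s)^2]\ge c$, so the Cauchy--Schwarz inequality gives
$\E[f(0\mid x)\ind\{t_x\ge c's\}]\ge c'$ for some $c'>0$. Therefore
\[
n\,\E[f(0\mid x)V_j(\kappa t_x)]\asymp\eps_j^2\qquad\text{for each fixed }\kappa>0 .
\]
This proves $\sigma_j\asymp\eps_j$. With \eqref{eq:V3}, it also proves the first and
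third claims in \eqref{eq:vk}.

For the second claim, note that
$\sum_{k\ge3}k\,\ee^{-\lambda}\lambda^k/k!\asymp\min(\lambda^3,\lambda)$. By
\eqref{eq:V3}, the function $t\mapsto\sum_{k\ge3}k\int c_k(e,t)^2\dd e$ therefore obeys
the upper scaling bound in \eqref{eq:scale}. Its value at $t=s$ is at most
$C\eps_3^2/n$ by Lemma~\ref{lem:env}.

\begin{proof}[Proof of Proposition~\ref{prop:1}]
In the original coordinates, $\|H-f_0\Id\|_{\rm op}=O(h)$. Hence $t_x/t\to1$ in
probability, where $t^2=d/(n\theta f_0)$. The ratios $V_j(t_x)/V_j(s)$ are uniformly
integrable by \eqref{eq:scale}. Substituting \eqref{eq:small} and \eqref{eq:large}
into \eqref{eq:sigma} gives the stated constants.
\end{proof}

\end{document}
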